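# Pan-Private Uniformity Testing with Sharp Constants and High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

A pan-private algorithm reads a stream of raw data and must remain differentially private against an adversary who sees its output and one of its internal states. Amin, Joseph, and Mao showed that testing uniformity over $[k]$ in this model takes $\Theta(k^{2/3})$ samples. Their bounds concern pure privacy and constant error probability, and their lower bound assumes $\varepsilon=O(1)$.

We determine the sample complexity up to a universal constant for every domain size $k$, distance $\alpha\le 1/2$, privacy level $\varepsilon>0$, and error probability $\beta\le1/3$. Throughout the regime where the $k^{2/3}$ term dominates, we determine it asymptotically exactly:
$$(1+o(1))\left(\frac{3\,k^2\,\Phi^{-1}(1-\beta)^2}{4\,\alpha^4\sinh^2(\varepsilon/2)}\right)^{1/3},$$
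where $\Phi$ is the standard normal distribution function. Our tester satisfies pure pan-privacy. Our lower bounds also hold for $(\varepsilon,\delta)$-pan-private testers on $m$ samples with $\delta\le\beta/(10m)$, so in this range approximate privacy does not even improve the leading constant.

## 1 Introduction

Differential privacy [DMNS06] limits what an algorithm's output reveals about one record. *Pan-privacy* [DNPRY10] extends this protection to the algorithm's memory. The operator sees each record as it arrives, but whatever it stores must withstand a later breach.

Amin, Joseph, and Mao [AJM20] measured the price of this guarantee using *uniformity testing*: given samples from a distribution over $[k]$, decide whether it is uniform or $\alpha$-far from uniform in total variation distance. With the other parameters fixed, they proved that pure pan-privacy needs $\Theta(k^{2/3})$ samples. This lies between $\Theta(\sqrt k)$ for central privacy and $\Theta(k)$ for sequentially interactive local privacy.

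The exponent leaves much of the price undetermined. Their tester randomly merges domain elements and is then repeated, so error probability $\beta$ costs a factor $\log(1/\beta)$. Its guarantee improves only polynomially as $\varepsilon$ grows. Their lower bound requires $\delta=0$, and neither bound identifies the leading constant. We address all four points.

### 1.1 Contributions

Let $m^*$ be the least number of samples used by an $\varepsilon$-pan-private uniformity tester whose two error probabilities are at most $\beta$. Write
$$L=\ln(1/\beta),\qquad z=\Phi^{-1}(1-\beta),\qquad \sigma=\sinh(\varepsilon/2),$$
$$m_0=\left(\frac{3k^2z^2}{4\alpha^4\sigma^2}\right)^{1/3},\qquad m_1=\left(\sqrt{kL}+L\right)\left(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\right).$$

**Theorem 1.** *Let $k\ge2$, $0<\alpha\le1/2$, $\varepsilon>0$, and $0<\beta\le1/3$.*

*(a) With universal constants, $m^*=\Theta(m_0+m_1)$.*

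*(b) Along every sequence of parameters $(k,\alpha,\varepsilon,\beta)$ with $m_1/m_0\to0$, we have $m^*=(1+o(1))m_0$.*

*Both lower bounds extend to $(\varepsilon,\delta)$-pan-private testers on $m$ samples with $\delta\le\beta/(10m)$.*

Theorem 1 combines an upper bound (Theorem 2, Section 3) with two lower bounds (Theorems 3 and 4, Section 4). It improves the known bounds in four ways.

1. **The leading constant.** Part (b) is optimal over all pan-private algorithms. It covers fixed and vanishing error probabilities, and it allows $\varepsilon$ to tend to $0$ or $\infty$.
2. **High confidence.** Since $z^2=\Theta(L)$, the main term grows as $L^{1/3}$, where repetition pays $L$.
3. **Large $\varepsilon$.** The main term decays as $e^{-\varepsilon/3}$. For fixed $\alpha$ and $\beta$, pan-private testers reach the non-private rate $O(\sqrt k)$ exactly when $\varepsilon\ge\frac12\ln k-O(1)$.
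4. **Approximate privacy.** For fixed $\alpha,\varepsilon,\beta$, the exact constant persists for all $\delta=o(k^{-1/3})$ (Theorem 3).

We do not determine the leading constant when $m_1=\Omega(m_0)$, or the sample complexity for $\delta$ outside the stated ranges.

### 1.2 Related Work

The closest work is [AJM20]; Figure 1 compares the bounds. Balcer, Cheu, Joseph, and Mao [BCJM21] transferred its lower bound to pure robust shuffle privacy. Canonne and Lyu [CL22] asked for a lower bound under approximate privacy and pointed to the pan-private problem as a route to one.

Cheu and Ullman [CU21] introduced a hybrid argument for pan-private lower bounds. Applied to the hard instances of Paninski [P08], it already yields $\Omega(\sqrt k/(\alpha\varepsilon))$ at constant error, so we do not claim that case as new. Section 4.2 adapts their argument to small error probabilities.

Without privacy, Diakonikolas, Gouleakis, Peebles, and Price [DGPP18] proved that uniformity testing takes $\Theta((\sqrt{kL}+L)/\alpha^2)$ samples. Their statistic is the empirical total variation distance, which Acharya, Sun, and Zhang [ASZ18] used for central privacy. Our statistic starts from the same piecewise linear loss. Huang and Meyn [HM13], Gupta and Price [GP22], and Kipnis [K23] studied sharp constants for non-private uniformity testing. We know of no earlier sharp constant for the pan-private problem.

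| Setting | Previous Work | This Work |
|---|---|---|
| Pure, $\varepsilon\le1$, $\beta=1/3$ | $\Theta\Big(\frac{k^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\varepsilon}\Big)$, from [AJM20] and [CU21] | Exact constant when the first term dominates |
| Main term, small $\beta$ | Factor $O(L)$, by repetition | Factor $\Theta(L^{1/3})$, with exact constant |
| Main term, large $\varepsilon$ | Factor $O(\varepsilon^{-2/3})$ [AJM20] | Factor $\Theta(e^{-\varepsilon/3})$, with exact constant |
| Small $\delta>0$, fixed $\alpha,\varepsilon,\beta$ | $\Omega(\sqrt k)$ and $O(k^{2/3})$ | $(1+o(1))m_0$ |

*Figure 1: Sample complexity of pan-private uniformity testing.*

## 2 Preliminaries

### 2.1 Differential Privacy

For finite signed measures, write $P\preceq_\delta Q$ if $P(E)\le Q(E)+\delta$ for every event $E$. This relation is preserved by averaging. Two streams are *neighbors* if one is obtained from the other by replacing one element.

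**Definition 1** ([DMNS06])**.** A randomized function of the stream is *$(\varepsilon,\delta)$-differentially private* if its laws $P,P'$ on any two neighbors satisfy $P\preceq_\delta e^\varepsilon P'$.

If a real statistic changes by at most $b$ between neighbors, adding Laplace noise $\mathsf{Lap}(b/\varepsilon)$ makes it $(\varepsilon,0)$-differentially private.

### 2.2 Pan-privacy

An online algorithm starts in a random state $M_0$. It computes $M_t$ from $M_{t-1}$, the element $s_t$, and fresh randomness. Its output is a randomized function of the last state $M_m$.

**Definition 2** ([DNPRY10], in the form used by [AJM20])**.** The algorithm is *$(\varepsilon,\delta)$-pan-private* if, for each $t$, the pair consisting of $M_t$ and the output is $(\varepsilon,\delta)$-differentially private. When $\delta=0$ we call it *$\varepsilon$-pan-private*.

### 2.3 Parameters

The symbols $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Put $\bar\varepsilon=\min(\varepsilon,1)$. Then $\bar\varepsilon\le2\sigma$ and $e^\varepsilon-1\asymp\sigma^2/\bar\varepsilon$. Also $z^2\asymp L$, and $z^2\sim2L$ as $\beta\to0$.

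**Fact 1.** *Let $\rho=m_1/m_0$ and $\lambda_0=m_0/k$. Each of*
$$\lambda_0\sigma^2,\qquad \alpha^2\lambda_0\sigma^2/\bar\varepsilon^2,\qquad \alpha\lambda_0(e^\varepsilon-1),\qquad \alpha^2\lambda_0$$
*is $O(\rho^2)$. Moreover, $L\sigma^2/(m_0\bar\varepsilon^4)\lesssim\rho^4$ and $L/k\lesssim\rho^6$.*

*Proof.* We have $m_0^3\asymp k^2L/(\alpha^4\sigma^2)$. So the first two quantities have order $kL/(\alpha^4m_0^2)$ and $kL/(\alpha^2\bar\varepsilon^2m_0^2)$, both of which are at most $\rho^2$. The third has the order of their geometric mean, and the fourth is at most four times the second. The last two claims follow from $L\asymp m_0\sigma^2(\alpha^2\lambda_0)^2$. ∎

## 3 Uniformity Testing

Let $U_k$ be the uniform distribution over $[k]$.

**Definition 3.** A *uniformity tester on $m$ samples with error $\beta$* receives $m$ independent samples from a distribution $p$ over $[k]$. With probability at least $1-\beta$, it must answer "uniform" if $p=U_k$, and "non-uniform" if $\|p-U_k\|_{TV}\ge\alpha$.

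### 3.1 Warmup: One Bit per Sample

As in [AJM20], our tester keeps a histogram that is initialized with noise. Fix $\gamma\in(0,1/2]$, and split the privacy budget into $\varepsilon_1=\gamma\bar\varepsilon$ and $\varepsilon_0=\varepsilon-\varepsilon_1$. Define
$$A=\frac{e^{\varepsilon_0}+1}2,\qquad B=\frac{e^{-\varepsilon_0}+1}2,\qquad \nu=\frac{\tanh(\varepsilon_0/2)}2,\qquad q=\frac1{e^{\varepsilon_0}+1}.$$
The noise $N$ is integer valued, with
$$\mathbb P[N=i]=\nu A^{-i}\quad(i\ge0),\qquad \mathbb P[N=i]=\nu B^{-i}\quad(i\le0).$$
This is a skew discrete Laplace law [KI06], an asymmetric version of the noise in the geometric mechanism [GRS12]. The fraction $q$ also appears in locally private subset selection [YB18]. Direct calculation gives
$$\mathbb P[N\ge1]=q,\quad \mathbb P[N\ge0]=\tfrac12,\quad \nu\asymp\bar\varepsilon,\quad \nu e^{-\varepsilon|i|}\le\mathbb P[N=i]\le\nu e^{-c\bar\varepsilon|i|},\tag{1}$$
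$$A/B=e^{\varepsilon_0},\qquad \frac{\nu^2}{q(1-q)}=\sigma_0^2,\quad\text{where }\sigma_0=\sinh(\varepsilon_0/2)\text{ and }1\le\frac{\sigma}{\sigma_0}\le1+C\gamma.\tag{2}$$

The following heuristic explains the tester; the proofs do not use it. Suppose that the $n$ samples are few compared with $k$. When sample $t$ arrives, ask whether its noisy count is already positive. Under $U_k$ this happens with probability about $q$. If all masses are $(1\pm2\alpha)/k$, the probability is larger by about $4\nu\alpha^2t/k$. Later answers are more informative, so we should weight answer $t$ in proportion to $t$. The squared signal-to-noise ratio is then
$$\sum_{t\le n}\frac{(4\nu\alpha^2t/k)^2}{q(1-q)}\approx\frac{16\alpha^4\sigma^2n^3}{3k^2}.$$
This equals the required value $(2z)^2$ at $n=m_0$.

### 3.2 Optimal Pan-private Tester: ForecastTest

When bins receive many samples, the threshold for a count must move with time. A count can cross a moving threshold many times, which would make the weighted sum too sensitive to store. We instead compare a final loss with the time average of its forecasts. This produces the same linear weights and has constant sensitivity.

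Given a rate $n>0$, set
$$\lambda=n/k,\qquad \kappa=\lfloor\lambda\rfloor,\qquad F(\mu)=\mathbb P[N+\mathsf{Poisson}(\mu)>\kappa],\qquad \theta=F(\lambda).$$
For $i\in\mathbb Z$, $u\in[0,1]$, and $Y\in\mathbb Z^k$, define
$$\ell(i)=(i-\kappa-1)_+-\theta i,\qquad \ell_u(i)=\mathbb E\,\ell\big(i+\mathsf{Poisson}((1-u)\lambda)\big),\qquad G_u(Y)=\sum_{x\in[k]}\ell_u(Y_x).$$
Thus $G_u$ forecasts the final loss $G_1$ on the assumption that the remaining samples are uniform. Its increments are
$$\varphi_u(i):=\ell_u(i+1)-\ell_u(i)=\mathbb P[i+\mathsf{Poisson}((1-u)\lambda)>\kappa]-\theta\ \in[-\theta,1-\theta].\tag{3}$$

> **Algorithm 1: ForecastTest**
>
> **Require:** rate $n$, threshold $\tau$, slack $\gamma$, and a stream of length $m=\lceil(1+\gamma)n\rceil$.
>
> 1. Draw the first $m$ arrival times of a rate-$n$ Poisson process. Truncate them at $1$ to obtain $u_1\le\dots\le u_m$, and set $u_0=0$.
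> 2. Initialize $Y\in\mathbb Z^k$ with independent copies of $N$, and set $Z\gets\mathsf{Lap}(1/\varepsilon_1)$.
> 3. For $t=1,\dots,m$: add $\int_{u_{t-1}}^{u_t}G_u(Y)\,du$ to $Z$; then, if $u_t<1$, add $1$ to $Y_{s_t}$.
> 4. In the output step, compute $T=G_1(Y)-Z-\int_{u_m}^1G_u(Y)\,du+\mathsf{Lap}(2/\varepsilon_1)$. Answer "non-uniform" exactly when $T>\tau$.

The state consists of $Y$, $Z$, the arrival times, and the current position.

More than $m$ arrivals fall in $[0,1]$ with probability at most $e^{-\gamma^2n/3}$. At this additive cost in error, we analyze accuracy as if every arrival in $[0,1]$ received a sample. Then $T$ is the sum of two Laplace variables and the variables
$$T_x=\ell(Y_x(1))-\int_0^1\ell_u(Y_x(u))\,du,\qquad Y_x(u)=N_x+K_x(u),\tag{4}$$
all independent. Here $K_x$ is a Poisson process of rate $\mu_x=np(x)$. Write
$$\Delta_x=\mu_x-\lambda,\qquad h_x=\mathbb E T_x,\qquad H=\sum_xh_x=\mathbb ET.$$

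Three lemmas, proved in Appendix A, describe $T$. The first two hold for all parameters.

**Lemma 1.** *We have $\min(1,\lambda)\lesssim\theta\le\min(1,q+\lambda)$. With $w=1/\bar\varepsilon+\sqrt\lambda$,*
$$h_x=\Delta_x\int_0^1u\,\big(F(\lambda+u\Delta_x)-\theta\big)\,du\ \gtrsim\ \frac{\Delta_x^2}{w+|\Delta_x|}.$$

**Lemma 2.** *For $|a|\le c\bar\varepsilon$,*
$$\ln\mathbb Ee^{a(T_x-h_x)}\lesssim a^2\min\left\{\bar\varepsilon^{-2}+\mu_x,\ \theta(\lambda+\mu_x)+\Delta_x^2\right\}\lesssim a^2\big(\theta(\lambda+\mu_x)+h_x/\bar\varepsilon\big).$$
*Moreover, $\operatorname{Var}T_x\le(1+\gamma)\big(\mu_x\theta(1-\theta)/3+\nu^2\lambda^2\big)+C\Delta_x^2/\gamma$.*

The third lemma tracks constants. Put
$$v=\frac{nq(1-q)}3,\qquad H_*=\frac{4\nu\alpha^2n^2}{3k}.$$

**Lemma 3.** *Fix $\gamma$, and suppose that $m_1/m_0\to0$ and $n\asymp m_0$. Then $z/\sqrt v=o(\bar\varepsilon)$. The following hold uniformly in $p$, with implied constants that may depend on $\gamma$.*

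*(i) If $\|p-U_k\|_{TV}\ge\alpha$, then $H\ge(1-o(1))H_*$.*

*(ii) If $a=o(\bar\varepsilon)$, then $\ln\mathbb Ee^{a(T-H)}\le(1+\gamma+o(1))a^2v/2+O(a^2H/\bar\varepsilon)$.*

*(iii) We can write $T-H=T'+T''$, where $T''$ is centered with variance $o(v)+O(H/\bar\varepsilon)$, and $T'$ is a sum of independent centered variables. Their variances sum to at most $(1+\gamma+o(1))v+O(H/\bar\varepsilon)$, and their third absolute moments sum to $O(v/\bar\varepsilon+H/\bar\varepsilon^2)$.*

**Theorem 2.** *ForecastTest is $\varepsilon$-pan-private. For suitable $n,\tau,\gamma$, it is a uniformity tester with error $\beta$ on $O(m_0+m_1)$ samples. If $m_1/m_0\to0$, then $(1+o(1))m_0$ samples suffice.*

*Proof.* **Privacy:** Condition on the arrival times, which do not depend on the data. Let two streams differ at position $j$, and let the intrusion follow element $t$. By (3), moving one count from one bin to another changes each $G_u$ by at most $1$.

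Suppose that $j\le t$. Every ratio $\mathbb P[N=i-1]/\mathbb P[N=i]$ equals $A$ or $B$. Hence the probability of any value of the current histogram changes by a factor of at most $A/B=e^{\varepsilon_0}$ between the streams. Condition on that value. Each earlier histogram is now determined by subtracting stream elements, and its two versions differ by moving at most one count. So the integral stored in $Z$ changes by at most $1$, and the conditional density of $Z$ changes by a factor of at most $e^{\varepsilon_1}$. The state is therefore $\varepsilon$-differentially private. The output is the same post-processing of this state on both streams.

Suppose that $j>t$. The observed state has the same law on both streams. Conditioned on it, the value to which step 4 adds noise changes by at most $2$. The final Laplace variable hides this change.

**Sample complexity, all parameters:** Take $\gamma=1/2$. If $p=U_k$, then $H=0$. If $p$ is $\alpha$-far, then $D=\sum_x|\Delta_x|\ge2n\alpha$. Lemma 1 and Cauchy–Schwarz give $H\gtrsim D^2/(kw+D)$, so
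$$H\ge H_0:=c\min\left\{\frac{\bar\varepsilon n^2\alpha^2}k,\ \frac{n^{3/2}\alpha^2}{\sqrt k},\ n\alpha\right\}.$$
Set $\tau=H_0/2$ and $H'=\max(H,H_0)$. Under either hypothesis, an error requires a one-sided deviation of $T$ from $H$ of at least $H'/2$. By Lemma 2, for $0<a\le c\bar\varepsilon$ this has probability at most
$$\exp\left(-aH'/2+Ca^2(\theta n+H'/\bar\varepsilon+\bar\varepsilon^{-2})\right).$$
Choose $a=\min\{c'\bar\varepsilon,\sqrt{L/(\theta n)}\}$ with $c'$ small. The bound is then at most $\exp(-aH_0/4+CL+1)$. This is at most $\beta/2$ once $H_0$ exceeds a large constant times $\sqrt{\theta nL}+L/\bar\varepsilon$.

Considering $\varepsilon\le1$ and $\varepsilon>1$ separately, Lemma 1 gives $\theta\lesssim\min\{1,\bar\varepsilon^2(\sigma^{-2}+\lambda)\}$. Each of the six required comparisons therefore holds once $n$ is a large constant times the entry below.

| Term of $H_0$ | Against $\sqrt{\theta nL}$ | Against $L/\bar\varepsilon$ |
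|---|---|---|
| $\bar\varepsilon n^2\alpha^2/k$ | $m_0+\sqrt{kL}/\alpha^2$ | $\sqrt{kL}/(\alpha\bar\varepsilon)$ |
| $n^{3/2}\alpha^2/\sqrt k$ | $\sqrt{kL}/\alpha^2$ | $\big(\sqrt{kL}/(\alpha\bar\varepsilon)\big)^{2/3}(L/\alpha^2)^{1/3}$ |
| $n\alpha$ | $L/\alpha^2$ | $L/(\alpha\bar\varepsilon)$ |

Every entry is $O(m_0+m_1)$. Taking $n=C(m_0+m_1)$ with $C$ large also gives $e^{-n/12}\le\beta/2$.

**Sample complexity, exact constant:** Fix $\gamma$ and choose $n$ and $\tau$ so that
$$\tau=H_*/2=(1+\gamma)z\sqrt v.$$
By (2), $H_*^2/v=4z^2(\sigma_0/\sigma)^2(n/m_0)^3$. Thus $n$ and $m$ are both $(1+O(\gamma))m_0$. Since $n/L\to\infty$, the Poisson truncation costs $o(\beta)$.

Consider any sequence of distributions $p$, each uniform or $\alpha$-far. By Lemma 3(i), an error requires a one-sided deviation of at least $(1-o(1))\max(\tau,H/2)$. We show that its probability is eventually below $\beta$. Passing to subsequences leaves two cases.

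*Case 1: $z\to\infty$.* Apply Lemma 3(ii) with $|a|=z/\sqrt v$. The term $a^2H/\bar\varepsilon$ is $o(|a|H)$, so the error probability is at most
$$\exp\big(-(1+\gamma-o(1))z^2/2\big)=\beta^{1+\gamma-o(1)}=o(\beta).$$

*Case 2: $z$ converges.* We may assume that $H/\sqrt v$ either tends to infinity or stays bounded. In the first situation, $\operatorname{Var}T=O(v+H/\bar\varepsilon)=o(H^2)$, and Chebyshev's inequality gives error $o(1)$.

In the second situation, $H/\bar\varepsilon=o(v)$. Apply Lemma 3(iii) and Lyapunov's central limit theorem. Along a further subsequence, $(T-H)/\sqrt v$ converges to a centered normal law, possibly degenerate, with variance at most $1+\gamma$. The error is at most $\Phi(-\sqrt{1+\gamma}\,z)+o(1)$. This is below $\beta=\Phi(-z)$ by a constant margin.

Letting $\gamma\to0$ slowly completes the proof. ∎

## 4 Lower Bounds

Our lower bounds use only the privacy of each individual state. Both use the following random alternative. Let $j=\lfloor k/2\rfloor$, let $J$ be a uniformly random $j$-element subset of $[k]$, and set
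$$p(x)=\frac1k+g\left(\mathbf 1[x\in J]-\frac jk\right),\qquad g=\frac{\alpha k}{j(k-j)}=\big(1+O(k^{-2})\big)\frac{4\alpha}k.$$
For $\alpha\le1/2$, this is a distribution at distance exactly $\alpha$ from $U_k$. A *swap* exchanges an element of $J$ with one outside $J$. It moves $p$ by $g$ in total variation.

We also need a standard form of group privacy for random inputs; compare the coupling argument of [ASZ18].

**Lemma 4.** *Let $P,P'$ be the laws of an $(\varepsilon,\delta)$-differentially private function on inputs drawn from $\bigotimes_ip_i$ and $\bigotimes_ip_i'$. Suppose that $\sum_i\|p_i-p_i'\|_{TV}\le r$, and put $\eta=r(e^\varepsilon-1)$. Then $P'\preceq_{re^\eta\delta}e^\eta P$.*

*Proof.* Fix an event and change one input distribution at a time. Let $f(x)$ be the probability of the event when input $i$ equals $x$. Privacy gives $\max f-\min f\le(e^\varepsilon-1)\min f+\delta$. With $r_i=\|p_i-p_i'\|_{TV}$, it follows that
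$$\mathbb E_{p_i'}f\le(1+r_i(e^\varepsilon-1))\,\mathbb E_{p_i}f+r_i\delta.$$
Iterate over $i$. ∎

### 4.1 The Leading Term

Following Diakonikolas, Gouleakis, Kane, and Rao [DGKR19] and [AJM20], we ask how well the current state predicts the next sample. Those works use paired bins and sum mutual informations. To obtain the exact constant, we compare every two coordinates of the prediction and show that, after an affine change, their ratio is essentially at most $e^\varepsilon$. This lets us replace the alternative with an adaptive source whose distance from uniform is bounded along every path.

**Theorem 3.** *Consider an $(\varepsilon,\delta)$-pan-private uniformity tester on $m$ samples with error $\beta$.*

*(a) If $m_1\le m_0$ and $\delta\le\beta/m$, then $m\gtrsim m_0$.*

*(b) Suppose that $m_1/m_0\to0$, and that either $\delta\le\beta/m$ or $\delta=o\big(\beta k/(\alpha^2m_0^2)\big)$. Then $m\ge(1-o(1))m_0$.*

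*Proof.* Put
$$\eta=3gm(e^\varepsilon-1),\qquad \Gamma=1+e^{2\eta}(e^\varepsilon-1).$$
Assume for now that $\eta\le1/10$; we verify this at the end. Run the tester on samples from the random $p$. For $1\le t<m$, let $P$ be the law of $M_t$, and define
$$\bar p_x=\mathbb E[p(x)\mid M_t],\qquad b_t=\frac{tg\alpha}{k-1},\qquad f_x=e^{2\eta}+\frac{\bar p_x-1/k}{b_t}.$$
Given $M_t$, the next sample has law $\bar p$. The entries of $f$ have average $e^{2\eta}$.

**Lemma 5.** *For all $x,y\in[k]$, we have $\mathbb E(f_x-\Gamma f_y)_+\lesssim\delta$.*

*Proof.* Let $R_x$ be the law of $M_t$ when we draw $p$, put $x$ at a uniformly random position in $[t]$, and sample the other positions from $p$.

For $x\ne y$, define a variant. Draw $p$ conditioned on $x\in J$ and $y\notin J$, and let $p'$ result from swapping $x$ and $y$. Choose a uniformly random position. Sample earlier positions from $p$ and later positions from $p'$. Let $R^{xy}_x$ and $R^{xy}_y$ be the laws of $M_t$ when the chosen position holds $x$ and $y$, respectively. Set $R^{xx}_x=R_x$.

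Write $P_p$ for the law of $M_t$ given $p$, so that $\bar p_xP=\mathbb E[p(x)P_p]$. For $x\neq y$, symmetry gives
$$(\bar p_x-\bar p_y)P=g\,\frac{j(k-j)}{k(k-1)}\ \mathbb E\big[P_p-P_{p'}\mid x\in J,\ y\notin J\big].$$
The difference $p-p'$ has mass $g$ at $x$ and $-g$ at $y$. Telescoping over the $t$ positions shows that the last expectation is $tg(R^{xy}_x-R^{xy}_y)$. Hence, for all $x,y$,
$$(f_x-f_y)P=R^{xy}_x-R^{xy}_y.\tag{5}$$

We next compare these laws. A uniform $J$ can be coupled with a $J$ conditioned on $x\in J$, $y\notin J$ using at most two swaps. If $x\notin J$, swap it with a random member of $J$. Then, if $y\in J$, swap it with a random nonmember. By symmetry, the result has the conditional law. Passing to $p'$ takes one more swap. Lemma 4, with $r=3gm$ and $\delta'=3gme^\eta\delta$, now gives
$$R^{xy}_i\preceq_{\delta'}e^\eta R_i\quad\text{and}\quad R_i\preceq_{\delta'}e^\eta R^{xy}_i\qquad(i\in\{x,y\}).\tag{6}$$

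Now condition the original experiment on the value at a uniformly random position. That value is uniform on $[k]$. Given that it is $x$, the law of $J$ is a mixture of its laws conditioned on $x\in J$ and on $x\notin J$. Each of these is within one swap of a uniform $J$. Applying Lemma 4 and averaging over $x$ gives
$$\frac1k\sum_xR_x\preceq_{\delta'}e^\eta P.\tag{7}$$

Average (5) over $x$, and use (6) and (7):
$$\frac1k\sum_xR^{xy}_y=\frac1k\sum_xR^{xy}_x+(f_y-e^{2\eta})P\ \preceq_{C\delta'}\ f_yP.$$
Two more applications of (6) show that, for each $x$,
$$R^{xy}_y\ \preceq_{C\delta'}\ \frac{e^{2\eta}}k\sum_{x'}R^{x'y}_y\ \preceq_{C\delta'}\ e^{2\eta}f_yP.$$
Finally, $R^{xy}_x$ and $R^{xy}_y$ come from neighboring streams. Since $(e^\varepsilon-1)\delta'=\eta e^\eta\delta\le\delta$, equation (5) and privacy give
$$(f_x-f_y)P\ \preceq_\delta\ (e^\varepsilon-1)R^{xy}_y\ \preceq_{C\delta}\ (\Gamma-1)f_yP.$$
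Evaluate this on the event $\{f_x>\Gamma f_y\}$. ∎

The next lemma turns approximate ratio bounds into a variance bound. It is proved in Appendix B. Norms and means on $\mathbb R^k$ are taken with respect to $U_k$.

**Lemma 6.** *Let $f\in\mathbb R^k$ have mean $\bar f>0$, let $\Gamma>1$ and $0<\gamma\le1/2$, and put $D=k^{-2}\sum_{x,y}(f_x-\Gamma f_y)_+$. There is a mean-zero vector $f^\circ$, depending measurably on $f$, with*
$$\|f-\bar f-f^\circ\|_1\le\frac{4D}\gamma,\qquad \|f^\circ\|_2\le(1+6\sqrt\gamma)\,\bar f\,\frac{\Gamma-1}{2\sqrt\Gamma},\qquad \|f^\circ\|_\infty\le4\bar f(\Gamma-1).$$

Apply Lemma 6 at each state. Define $\xi_t(M_t)=kb_tf^\circ$ and $\xi_0=0$. We have
$$\frac{\Gamma-1}{2\sqrt\Gamma}\le e^{2\eta}\sigma,\qquad kb_t=(1+O(1/k))\frac{4\alpha^2t}k,\qquad kb_t\le gm.$$
So $\|\xi_t\|_\infty\le\frac43e^{4\eta}\eta\le2\eta$. Using $\sum_{t<m}t^2\le m^3/3$, we also get, along every sequence of states,
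$$\sum_{t<m}\|\xi_t\|_2^2\le(1+6\sqrt\gamma)^2e^{8\eta}\,(1+O(1/k))\cdot4z^2\left(\frac m{m_0}\right)^3.\tag{8}$$

Let $Q$ be the law of the entire execution when sample $t+1$ is drawn from $(1+\xi_t(M_t))/k$. Let $U$ be its law on uniform samples. We will not need privacy to hold under $Q$.

Under the random alternative, the law of $M_{t+1}$ is obtained from that of $M_t$ by feeding the algorithm a sample from $\bar p$. Therefore step $t+1$ increases the total variation distance between the state laws under the alternative and under $Q$ by at most $\frac12\mathbb E_P\|k\bar p-1-\xi_t\|_1$. By Lemmas 5 and 6, this is $O(kb_t\delta/\gamma)$. Summing over $t$ gives
$$U[\text{non-uniform}]\le\beta,\qquad Q[\text{uniform}]\le\beta+\frac{C\delta\alpha^2m^2}{\gamma k}.\tag{9}$$

It remains to bound how well any test can separate $Q$ from $U$. The following lemma is also proved in Appendix B.

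**Lemma 7.** *Suppose that $\|\xi_t\|_\infty\le2\eta\le1/5$ and $\sum_t\|\xi_t\|_2^2\le d^2$ along every path. Let $\mathrm{err}$ be the larger error probability of a test between $U$ and $Q$.*

*(i) We have $D_{KL}(Q\|U)\le d^2$.*

*(ii) If $\eta\to0$ and $d$ converges to a positive limit, then $\mathrm{err}\ge\Phi(-d/2)-o(1)$.*

*(iii) If $\eta\to0$ and $d\to\infty$, then $\mathrm{err}\ge\exp(-(1+o(1))d^2/8)$.*

For part (a), suppose that $m\le c_0m_0$, and take $\gamma=1/2$. Fact 1 gives $\eta\lesssim c_0$ and $\alpha^2m/k\lesssim c_0$. For small $c_0$, we therefore have $\eta\le1/10$, and (9) gives $Q[\text{non-uniform}]\ge1-5\beta/4\ge7/12$. The same event has probability at most $\beta\le1/3$ under $U$. By data processing, $D_{KL}(Q\|U)\gtrsim L$. But (8) and Lemma 7(i) bound this divergence by $Cc_0^3L$, a contradiction for small $c_0$.

For part (b), suppose that $m\le(1-\zeta)m_0$ along a subsequence, for a fixed $\zeta\in(0,1)$. Fact 1 gives $\eta\to0$, $k\to\infty$, and $\alpha^2m/k\to0$. Fix $\gamma$ small enough that (8) is eventually at most $d^2$, where $d=2(1-\zeta)z$. Under either assumption on $\delta$, (9) gives $\mathrm{err}\le(1+o(1))\beta$.

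Pass to a subsequence on which $z$ converges or tends to infinity. In the first case, Lemma 7(ii) gives $\mathrm{err}\ge\Phi(-(1-\zeta)z)-o(1)$, which exceeds $\beta$ by a constant. In the second, Lemma 7(iii) gives $\mathrm{err}\ge\beta^{(1-\zeta)^2+o(1)}$. Both are contradictions. ∎

### 4.2 The Remaining Terms

We use the hybrids of [CU21], but control the multiplicative growth of a small probability from each hybrid to the next.

**Theorem 4.** *Any $(\varepsilon,\delta)$-pan-private uniformity tester on $m$ samples with error $\beta$ and $\delta\le\beta/(10m)$ has $m\gtrsim m_1$.*

*Proof.* Even a non-private uniformity tester needs $\Omega((\sqrt{kL}+L)/\alpha^2)$ samples [DGPP18]. This proves the claim for $\varepsilon>1$, so assume $\varepsilon\le1$.

Apply Lemma 4 to $U_k$ and any distribution at distance $\alpha$. It gives $2/3\le e^{m\alpha(e^\varepsilon-1)}(\beta+m\alpha\delta)$, and hence $m\gtrsim L/(\alpha\varepsilon)$.

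For the last term, let $\pi_t$ be the probability of "non-uniform" when the first $t$ samples are uniform and the rest come from the random $p$. Then $\pi_m\le\beta$ and $\pi_0\ge2/3$.

Fix $t\ge1$. Let $M$ be the state after $t$ uniform samples, which is independent of $p$. Let $\omega_x(M)$ be the density, relative to the law of $M$, of this state's law given $s_t=x$. Let $\chi(p,M)$ be the probability of "non-uniform" when the execution continues from $M$ with samples from $p$. Since the $\omega_x$ average to $1$,
$$\pi_t=\mathbb E\chi,\qquad \pi_{t-1}-\pi_t=\mathbb E\Big[\chi\sum_x(p(x)-1/k)\,\omega_x\Big].$$
Clip $\omega_x$ to $[e^{-\varepsilon},e^\varepsilon]$ to obtain $\omega_x'$. Privacy gives $\mathbb E|\omega_x-\omega'_x|\le2\delta$. Thus
$$\pi_{t-1}-\pi_t\le\mathbb E[\chi X]+4\alpha\delta,\qquad X=\sum_x(p(x)-1/k)\,\omega_x'.$$

Given $M$, the variable $X$ is $g$ times a centered sum of $j$ values sampled without replacement from an interval of length $O(\varepsilon)$. Hoeffding's moment generating function bound for independent bounded variables also holds for such sums [H63, Theorem 4]. So $\mathbb Ee^{aX}\le e^{a^2b^2/2}$ for all $a$, with $b=C\alpha\varepsilon/\sqrt k$.

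If $\pi_t>0$, Jensen's inequality under the density $\chi/\pi_t$ gives $a\,\mathbb E[\chi X]/\pi_t\le\ln(1/\pi_t)+a^2b^2/2$. Optimizing over $a$ yields
$$\mathbb E[\chi X]\le b\,\pi_t\sqrt{2\ln(1/\pi_t)}\le b\sqrt{2L}\,\max(\pi_t,\beta).$$
The last step uses that $y\sqrt{\ln(1/y)}$ increases on $(0,1/3]$. The final bound is trivial if $\pi_t=0$.

Each step from $t$ to $t-1$ therefore multiplies $\max(\pi_t,\beta)$ by at most $1+b\sqrt{2L}+4\alpha\delta/\beta$. It follows that $2/3\le\beta\exp(mb\sqrt{2L}+1/5)$. Hence $m\gtrsim\sqrt L/b\asymp\sqrt{kL}/(\alpha\varepsilon)$. ∎

Theorems 2, 3, and 4 together prove Theorem 1.

## A Uniformity Testing Upper Bound Proofs

We drop the subscript $x$ from $N,K,Y,\mu,\Delta,h$. Differentiating Poisson expectations gives
$$\partial_u\ell_u=-\lambda\varphi_u,\qquad F'(\mu)=\mathbb P[N+\mathsf{Poisson}(\mu)=\kappa]\in[0,\nu].$$
Thus $d\,\ell_u(Y(u))=\varphi_u(Y(u-))\,(dK(u)-\lambda\,du)$. Integration by parts in (4) gives $T_x=\int_0^1u\,d\,\ell_u(Y(u))$. Therefore
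$$T_x=S+\Delta I,\qquad S=\int_0^1u\,\varphi_u(Y(u-))\,(dK(u)-\mu\,du),\qquad I=\int_0^1u\,\varphi_u(Y(u))\,du.\tag{10}$$
Here $S$ is the endpoint of a centered martingale with jumps of size at most $1$. Its predictable variation is $\langle S\rangle=\mu\int_0^1u^2\varphi_u(Y(u))^2\,du\le\mu$. The variable $I$ lies in an interval of length $1/2$. By (3),
$$\mathbb E\varphi_u(Y(u))=F(\lambda+u\Delta)-\theta.\tag{11}$$
We will also use
$$\mathbb E|\mathsf{Poisson}(\mu')-\kappa|\le|\mu'-\lambda|+2\min(\lambda,\sqrt\lambda).\tag{12}$$
To see this, couple with $\mathsf{Poisson}(\lambda)$, and consider $\lambda<1$ and $\lambda\ge1$ separately.

**Proof of Lemma 1.** By (1), $\theta\ge\frac12\mathbb P[\mathsf{Poisson}(\lambda)>\lfloor\lambda\rfloor]\gtrsim\min(1,\lambda)$. For $\lambda<1$, the bound $\theta\le q+\lambda$ is a union bound, and otherwise it is trivial. The formula for $h$ follows from (10) and (11).

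We claim that $F'(\mu')\gtrsim1/w$ whenever $\mu'\ge\lambda/2$ and $|\mu'-\lambda|\le w$. There are three cases.

- Suppose that $\varepsilon\le1$ and $\sqrt\lambda\le1/\varepsilon$. The right side of (12) is at most $4/\varepsilon$. By (1) and Jensen's inequality, $F'(\mu')\ge\nu e^{-4}$.
- Suppose that $\varepsilon>1$ and $\lambda\le1$. Then $\mu'\le3$. Either $\kappa=0$, or $\kappa=1$ and $\mu'\ge1/2$. So $F'(\mu')\ge\nu\,\mathbb P[\mathsf{Poisson}(\mu')=\kappa]\gtrsim1$.
- Suppose that $\sqrt\lambda>1/\bar\varepsilon$. Then $\mu'\asymp\lambda$. For integers $0\le i\le1/\bar\varepsilon$, we have $|\kappa+i-\mu'|\le4\sqrt\lambda$, so Stirling's formula gives $\mathbb P[\mathsf{Poisson}(\mu')=\kappa+i]\gtrsim1/\sqrt\lambda$. Also $\mathbb P[-1/\bar\varepsilon\le N\le0]\gtrsim1$ by (1). Hence $F'(\mu')\gtrsim1/\sqrt\lambda$.

Since $\Delta\ge-\lambda$, the segment from $\lambda$ to $\lambda+u\Delta/2$ lies in $[\lambda/2,\infty)$. The claim and the monotonicity of $F$ give
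$$|F(\lambda+u\Delta)-\theta|\gtrsim\min(u|\Delta|/w,1).$$
This difference has the sign of $\Delta$. Integrating proves the lemma. ∎

**Proof of Lemma 2.** Let $W=T_x-h$. Since $\varphi_u+\theta\in[0,1]$, equation (11) gives
$$\mathbb E\varphi_u(Y(u))^2\le\theta(1-\theta)+(1-2\theta)\big(F(\lambda+u\Delta)-\theta\big)\le\theta(1-\theta)+\nu|\Delta|.$$
Also $\mu\nu|\Delta|\le\nu^2\lambda^2+2\Delta^2$. Hence
$$\operatorname{Var}S=\mathbb E\langle S\rangle\le\mu\theta(1-\theta)/3+\nu^2\lambda^2+\Delta^2.\tag{13}$$
The variance claim follows from $\operatorname{Var}T_x\le(1+\gamma)\operatorname{Var}S+(1+1/\gamma)\Delta^2\operatorname{Var}I$.

*First exponential bound.* Let tildes denote an independent copy. Each $\ell_u$ is $1$-Lipschitz, so
$$|T_x-\tilde T_x|\le2|N-\tilde N|+|K(1)-\tilde K(1)|+\int_0^1|K(u)-\tilde K(u)|\,du.$$
Symmetrization and the convexity of $\cosh$ give
$$\mathbb Ee^{aW}\le\mathbb E\cosh(a(T_x-\tilde T_x))\le\max\left\{\mathbb E\cosh(4a(N-\tilde N)),\ e^{2\mu(\cosh4a-1)}\right\}.$$
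By (1), the logarithm of the right side is $O(a^2(\bar\varepsilon^{-2}+\mu))$ for $|a|\le c\bar\varepsilon$.

*Second exponential bound.* We have $e^y-1-y\le y^2$ for $|y|\le1$. The exponential martingale of a Poisson integral therefore gives $\mathbb E\exp(4aS-16a^2\langle S\rangle)\le1$ for $|a|\le1/4$. Apply Cauchy–Schwarz twice, and apply Hoeffding's lemma to $\Delta I$. This yields
$$\ln\mathbb Ee^{aW}\le\tfrac14\ln\mathbb Ee^{16a^2\langle S\rangle}+a^2\Delta^2.$$
If $\lambda\ge1$, then $\langle S\rangle\le\mu\lesssim\theta\mu$. If $\lambda<1$ and $\mu\ge2$, then $\langle S\rangle\le\mu\le2\Delta^2$. Otherwise $\lambda<1$ and $\langle S\rangle\le2$. In that case the first term is $O(a^2\mathbb E\langle S\rangle)$, and we use (13) with $\lambda^2\lesssim\theta\lambda$. In every case, $\ln\mathbb Ee^{aW}\lesssim a^2(\theta(\lambda+\mu)+\Delta^2)$.

*Combining the bounds.* Suppose that $|\Delta|\le w$. If $\sqrt\lambda\le1/\bar\varepsilon$, then Lemma 1 gives $\Delta^2\lesssim wh\lesssim h/\bar\varepsilon$. Otherwise $\Delta^2\le4\lambda\lesssim\theta\lambda$. So the second bound suffices.

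Suppose that $|\Delta|>w$. Then $h\gtrsim|\Delta|\ge1/\bar\varepsilon$. Since $\lambda\lesssim\theta\lambda+1$, we get $\bar\varepsilon^{-2}+\mu\lesssim\theta\lambda+h/\bar\varepsilon$. So the first bound suffices. ∎

**Proof of Lemma 3.** By (1) and (2), $v\asymp m_0\bar\varepsilon^2/\sigma^2$. Fact 1 then gives $z^2/(v\bar\varepsilon^2)\to0$, and in particular $\bar\varepsilon^{-2}=o(v)$. It also gives
$$\lambda\sigma^2\to0,\qquad \alpha\lambda(e^\varepsilon-1)\to0,\qquad (e^\varepsilon-1)\min(\lambda,\sqrt\lambda)\to0.\tag{14}$$
The third limit follows from the first by treating $\varepsilon\le1$ and $\varepsilon>1$ separately. By (12), $|\theta-q|\le2\nu\min(\lambda,\sqrt\lambda)$. Since $2\nu/q=e^{\varepsilon_0}-1$, we obtain $\theta\sim q$.

*Part (i).* Put $b=2\alpha\lambda$. By (1), $\mathbb P[N=i]\ge\nu(1-\varepsilon|i|)$. Together with (12) and (14), this gives $F'(\mu')\ge(1-o(1))\nu$ for all $\mu'\ge0$ with $|\mu'-\lambda|\le2b$. Lemma 1 and the monotonicity of $F$ now give
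$$h\ge(1-o(1))\frac\nu3|\Delta|\min(|\Delta|,2b)\ge(1-o(1))\frac\nu3\big(2b|\Delta|-b^2\big),$$
with the same $o(1)$ for every bin. If $p$ is $\alpha$-far, then $\sum_x|\Delta_x|\ge kb$. Thus $H\ge(1-o(1))\nu kb^2/3=(1-o(1))H_*$.

*Parts (ii) and (iii).* Eventually $\lambda\le\bar\varepsilon^{-2}$, so $w\le2/\bar\varepsilon$. Call a bin *light* if $|\Delta|\le w$. Let $T'$ be the sum of $T_x-h_x$ over light bins. Let $T''$ contain the remaining centered terms and the Laplace noise.

A bin that is not light has $\bar\varepsilon^{-2}+\mu\lesssim h/\bar\varepsilon$. Lemma 2 therefore gives
$$\ln\mathbb Ee^{aT''}=O\big(a^2(H/\bar\varepsilon+\bar\varepsilon^{-2})\big)\qquad\text{for }|a|\le c\gamma\bar\varepsilon.\tag{15}$$
Letting $a\to0$ gives the stated variance bound for $T''$.

A light bin has $\Delta^2\lesssim h/\bar\varepsilon$. Also $k\nu^2\lambda^2=3\sigma_0^2\lambda v=o(v)$. Summing the variance bound of Lemma 2 gives
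$$\operatorname{Var}T'\le(1+\gamma+o(1))v+O(H/\bar\varepsilon).$$
For a light bin, put $V=\theta(\lambda+\mu)+\Delta^2$. Then $V\lesssim\bar\varepsilon^{-2}$, and these values sum to $O(v+H/\bar\varepsilon)$. With $a_0=c\bar\varepsilon$, Lemma 2 gives
$$\sum_{i\ge2}\frac{a_0^i\,\mathbb E|W|^i}{i!}\le2\big(\mathbb E\cosh(a_0W)-1\big)\lesssim a_0^2V.$$
It follows that $\mathbb E|W|^3\lesssim V/\bar\varepsilon$, which completes (iii). It also follows that
$$\ln\mathbb Ee^{aW}\le\tfrac12a^2\operatorname{Var}W+C|a|^3V/\bar\varepsilon\qquad\text{for }|a|\le a_0.$$
Summing over light bins and adding (15) proves (ii). ∎

## B Lower Bound Tools

**Proof of Lemma 6.** Put $\sigma_\Gamma=(\Gamma-1)/(2\sqrt\Gamma)$. We use a form of Kantorovich's inequality. If a variable takes values in $[r,\Gamma r]$ and has mean $b$, then its variance is at most $(\Gamma r-b)(b-r)$. Maximizing over $r$ bounds this by $\sigma_\Gamma^2b^2$.

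Let $r$ be the $\lceil\gamma k\rceil$-th smallest entry of $f$. At least a $\gamma$ fraction of the entries are at most $r$, and less than a $\gamma$ fraction are below $r$.

If $r\le0$, then $\|f_+\|_1\le D/\gamma$. So $\|f-\bar f\|_1\le2D/\gamma$, and we take $f^\circ=0$.

If $r>0$, clip $f$ to $[r/\Gamma,\Gamma r]$ to obtain $\phi$, with mean $\bar\phi$. Comparing with entries that are at most $r$ shows that the upper clipping costs at most $D/\gamma$ in $\|\cdot\|_1$. Comparing with entries that are at least $r$ bounds the cost of the lower clipping by $D/(1-\gamma)$. Set $f^\circ=\bar f(\phi/\bar\phi-1)$. Then
$$\|f-\bar f-f^\circ\|_1\le\|f-\phi\|_1+|\bar f-\bar\phi|\le4D/\gamma.$$
Since $\bar\phi\ge r/2$, we have $\|f^\circ\|_\infty\le2\bar f(\Gamma-1/\Gamma)\le4\bar f(\Gamma-1)$.

Finally, $\phi'=\max(\phi,r)$ takes values in $[r,\Gamma r]$ and has mean at most $(1+2\gamma)\bar\phi$. Moreover,
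$$\|\phi'-\phi\|_2\le\sqrt\gamma\,(1-1/\Gamma)\,r\le4\sqrt\gamma\,\sigma_\Gamma\bar\phi.$$
So the standard deviation of $\phi$ is at most $(1+2\gamma+4\sqrt\gamma)\sigma_\Gamma\bar\phi$, which gives the bound on $\|f^\circ\|_2$. ∎

**Proof of Lemma 7.** Write $X_t$ for the value of $\xi_t(M_t)$ at sample $t+1$. The algorithm's transitions are the same under $U$ and $Q$, so
$$\Lambda:=\frac{dQ}{dU}=\prod_t(1+X_t).$$
Part (i) follows from the chain rule, because each conditional KL divergence is at most the conditional $\chi^2$-divergence $\|\xi_t\|_2^2$.

For (ii), append $r$ signs to the execution, where $r\to\infty$. Under $U$ they are independent and fair. Under $Q$ they are conditionally independent with mean $\big((d^2-\sum_t\|\xi_t\|_2^2)/r\big)^{1/2}$. The test ignores them. Extend the sequence $X_t$ and the product $\Lambda$ accordingly.

Under $U$, the $X_t$ are now martingale differences that are uniformly $o(1)$, and their conditional variances sum to exactly $d^2$. For such arrays, the martingale central limit theorem [HH80, Chapter 3] states that $\sum_tX_t/d$ converges to a standard normal. Also, $\sum_tX_t^2-d^2$ is a centered martingale sum with variance $o(d^2)$. Expanding the logarithm shows that $\ln\Lambda$ is asymptotically $\mathcal N(-d^2/2,d^2)$ under $U$. The two errors of any test therefore sum to at least
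$$\mathbb E_U\min(1,\Lambda)=2\Phi(-d/2)+o(1).$$

For (iii), let $Q'$ be the law of the execution with $\xi_t/2$ in place of $\xi_t$. Under $Q'$, both $\ln(dQ'/dU)$ and $\ln(dQ'/dQ)$ are sums of increments with conditional mean $(1+O(\eta))\|\xi_t\|_2^2/8$ and conditional variance $O(\|\xi_t\|_2^2)$. Apply Chebyshev's inequality to their martingale parts. With $Q'$-probability $1-O(1/d)$, both logarithms are at most $(1+O(\eta))d^2/8+d^{3/2}$.

One of the two answers has $Q'$-probability at least $1/2$. By change of measure, that answer has probability at least $\exp(-(1+o(1))d^2/8)$ under both $U$ and $Q$. It is wrong under one of them. ∎
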